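# Polynomial-Time Mode Tracking without Dwell Time for Switching Systems Subject to Local Sparse Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear switching system whose $2^K$ modes are the positions of $K$ switches. An attacker corrupts fixed unknown sets of $\rho$ out of $m$ actuators and $\sigma$ out of $p$ sensors. We assume that a linear filter could reconstruct the signals at a switch if these sets were known. We give an estimator that, with a fixed delay, either announces the position of the switch or abstains. It uses polynomially many arithmetic operations per step and needs no dwell time. Without noise, it is never wrong when the position affects the trajectory.

Suppose also that the attacker reads only the channels it corrupts, and that these do not determine the signal driving the switch. Then, for almost every input, the total number of abstentions over the infinite horizon is polynomially bounded. For generic plants of order at least $p$, with switches in the state matrix, both conditions on the switch hold when $\rho+\sigma<\min\{m,p-K\}$, whereas unrestricted attacks require $2\sigma<p$. This bound is exact when $2\rho\le m$ and $p/2\le m\le p-K$. We also treat bounded noise, for bounded signals and Gaussian probing, and we show that one more readable channel can make the problem NP-hard.

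## 1. Introduction

Many Cyber-Physical Systems contain breakers, valves, diodes or communication links, whose positions determine the continuous dynamics. Such a plant is a switching system, and its discrete state (or mode) is the list of these positions. When the positions are not reported, a controller has to infer them from continuous inputs and outputs. These signals travel over a network and may be falsified.

Mode reconstruction from uncorrupted data is studied in Vidal et al. (2002), Babaali and Egerstedt (2004) and De Santis (2011), and with bounded noise in Baglietto et al. (2014). Fiore, De Santis and Di Benedetto (2017) introduced *secure mode distinguishability* for unbounded sparse attacks. They assume a dwell time and generic attack signals on the actuators, and their conditions range over all possible attack supports. They leave open the design of a computationally efficient estimator and the treatment of bounded noise. These two questions are the subject of this paper.

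Two obstacles are known from secure estimation of the continuous state. The first is that correcting an attack takes twice the redundancy needed to remove a known one (Fawzi et al., 2014; Showkatbakhsh et al., 2020). In particular, fewer than half of the sensors may be corrupted. The second is the search for the support, which is NP-hard in general, although Mao et al. (2022) identify tractable cases with sensor attacks only. For hidden-mode systems, Yong et al. (2018) and Khajenejad and Yong (2019) run banks of filters indexed by the hypotheses on the support. The number of hypotheses can be exponential.

Another line of work limits what the attacker can read (Teixeira et al., 2015). Dynamic watermarking uses private excitation to detect malicious sensors (Satchidanandan and Kumar, 2017). Weerakkody and Sinopoli (2016) identify attacks on more than half of the sensors. In their setting the switching signal is chosen by the defender, and the attacker reads neither inputs nor outputs.

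**Contribution.** We consider *local* attackers, which read the channels that they corrupt and no others. They may know the model, the initial state and the current mode, and they may use unbounded nonlinear strategies. Locality is a restriction compared with the sensor attacks of Fiore et al. On the other hand, we do not require actuator attacks to be generic.

We call a switch *visible* if its signals could be linearly reconstructed were the support known. We call it *private* if the corrupted channels do not determine the signal that drives it. The results are as follows.

- A visible and private switch can be tracked in polynomial time under arbitrary switching. For noise-free data and almost every input, there are no errors and only polynomially many abstentions in total (Theorem 8). Neither doubled redundancy nor a search over supports is needed.
- For generic plants of order $n\ge p$, with switches in the state matrix, this applies when $\rho+\sigma<\min\{m,p-K\}$ (Corollary 9). If $2\rho\le m$ and $m\ge p/2$, no estimator has the same guarantee for $\rho+\sigma\ge\min\{m,p\}$ (Proposition 14).
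- With bounded noise, open-loop Gaussian probing and a switching signal fixed in advance, the error probability is nearly linear in the noise level, as long as the signals stay within prescribed bounds (Theorem 12).
- For an arbitrary finite family of modes with a polynomial dwell time, a rank condition gives a polynomial-time estimator (Theorem 13).
- On a family of plants covered by Theorem 8, letting the attacker read one more channel makes mode estimation NP-hard, even when the modes remain distinguishable (Proposition 15).

To our knowledge, Theorem 8 is the first polynomial-time guarantee for mode tracking without dwell time under joint actuator and sensor attacks.

The estimator never finds the support. It learns the filter that cancels the attack, using the fact that one of two signals vanishes at every switch. Multiplying the equations of different modes and linearizing the product is the idea of Vidal et al. (2003) for hybrid identification; see also van der Veen and Paulraj (1996). That limited eavesdropping can halve the cost of an adversary is known in network coding (Jaggi et al., 2008), and Section 5 is close to that work in spirit. Learning with few abstentions is the framework of Li et al. (2008).

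The paper is organized as follows. Section 2 states the problem. Sections 3, 4 and 5 treat arbitrary switching, bounded noise and general modes with a dwell time. Section 6 proves the two negative results, and Section 7 gives an example.

**Notation.** For an index set $\Gamma$, the complement is $\overline\Gamma$. The rows of a matrix or vector $X$ indexed by $\Gamma$ form $X_\Gamma$, and the columns indexed by $\Delta$ form $X^\Delta$. The stacked samples of a signal $y$ on $[s,t]$ are $y|_{[s,t]}$. Norms are Euclidean (Frobenius for matrices), and $\|f\|_V^2=\langle f,Vf\rangle$. A property of matrices is *generic* if it holds outside a proper algebraic set. Running time counts arithmetic operations and comparisons on real numbers.

## 2. Problem Formulation

The corrupted switching system is

$$
\begin{aligned}
x(t+1)&=A_{q(t)}x(t)+B_{q(t)}[u(t)+v(t)],\qquad x(0)=x_0,\\
y(t)&=C_{q(t)}x(t)+w(t),
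\end{aligned}\tag{1}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$, and $q(t)$ belongs to a finite set $Q$. The attack signals $v$ and $w$ are supported on fixed sets $\Delta$ and $\Gamma$, with $|\Delta|=\rho$ and $|\Gamma|=\sigma$. The estimator knows the matrices and observes $(u,y)$. It does not know $x_0$, $q$, $\Delta$ or $\Gamma$.

**Definition 1.** An attack strategy is *local* if, for every $t$, the pair $(v(t),w(t))$ is a Borel function of

$$q(s),\quad u(s)_\Delta,\quad (C_{q(s)}x(s))_\Gamma,\qquad s\le t.$$

These functions may depend on the model, the estimator and $x_0$. Randomized strategies are covered by conditioning on an independent seed.

A set of input sequences is *negligible* if it lies in a countable union of sets $\{u:u|_{[0,T]}\in\mathcal N\}$, with $\mathcal N$ Lebesgue null. *Almost every input* means every input outside a negligible set. Such a set has probability zero whenever every $u|_{[0,T]}$ has a density. This includes any feedback from past data to which one adds a probing noise that has a density and is independent of the past.

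Except in Section 5, the modes are generated by $K$ switches. Thus $Q=\{0,1\}^K$ and, with $\Lambda_q=\operatorname{diag}(q)$,

$$A_q=A+F\Lambda_qG,\qquad B_q=B+F\Lambda_qJ,\qquad C_q=C+H\Lambda_qG,\tag{2}$$

where $H\Lambda_qJ=0$ for all $q$. Every finite family of modes is contained in such a family: split the differences $[A_i-A_1,\ B_i-B_1]$ and $C_i-C_1$ into terms of rank one, and use one switch for each term. The representation is useful mainly when $K<p$.

With (2), system (1) becomes

$$
\begin{aligned}
x(t+1)&=Ax(t)+B[u(t)+v(t)]+F\Phi(t),\\
y(t)&=Cx(t)+H\Phi(t)+w(t),\\
\Psi(t)&=Gx(t)+J[u(t)+v(t)],
\end{aligned}\tag{3}
$$

together with $\Phi(t)=\Lambda_{q(t)}\Psi(t)$. The *open system* is the time-invariant system (3), with $\Phi$ regarded as a free input.

Each switch is treated separately. Fix $k$, and write

$$\psi=\Psi_k,\qquad \varphi_0=\Phi_k,\qquad \varphi_1=\Psi_k-\Phi_k.$$

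Along every trajectory of (1),

$$q_k(t)=i\quad\Longrightarrow\quad \varphi_i(t)=0,\quad \varphi_{1-i}(t)=\psi(t).\tag{4}$$

One may think of $\varphi_0$ as the current through the switch and of $\varphi_1$ as the voltage across it. We also fix a delay $\ell\ge1$.

**Definition 2.** Switch $k$ is *visible* for $(\Delta,\Gamma)$ if the following holds. Every trajectory of the open system on $[0,2\ell]$, with attack supported on $(\Delta,\Gamma)$ and with $u=0$ and $y=0$, satisfies $\varphi_0(\ell)=\varphi_1(\ell)=0$.

This is an unknown-input reconstruction condition for the true support alone. It does not involve the union of two supports.

**Definition 3.** Switch $k$ is *private* for $(\Delta,\Gamma)$, with margin $\gamma>0$, if for every mode sequence on $[0,2\ell]$ there is an attack-free trajectory of (1) on that interval with

$$x(0)=0,\quad \|u|_{[0,2\ell]}\|=1,\quad u_\Delta=0,\quad y_\Gamma=0,\quad |\psi(\ell)|\ge\gamma .$$

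There are finitely many such mode sequences. Privacy with some margin therefore just says that the modes, the state $x(0)$ and the corrupted channels do not determine $\psi(\ell)$.

The problem is to determine $q_k(t)$ at time $t+\ell$, for $t\ge\ell$. The estimator may announce $0$, announce $1$, or abstain.

## 3. Systems with arbitrary switching

In this section and the next, switch $k$ is assumed to be visible for $(\Delta,\Gamma)$.

Let $\xi(t)=(u,y)|_{[t-\ell,t+\ell]}$, and let $\mathcal B$ be the subspace of windows produced by the open system without attack. Choose a matrix $\Pi$ of full row rank with $\ker\Pi=\mathcal B$. Since $u$ is free, $\Pi$ has at most $(2\ell+1)p$ rows.

Visibility applies in particular to attack-free trajectories. Hence there are row vectors $\alpha_0,\alpha_1$ with $\alpha_i\xi(t)=\varphi_i(t)$ on all of them. The matrices $\Pi,\alpha_0,\alpha_1$ are obtained from the model by linear algebra, without reference to $(\Delta,\Gamma)$. From the corrupted data the estimator computes

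$$z(t)=\Pi\xi(t),\qquad a_i(t)=\alpha_i\xi(t),\quad i=0,1.$$

**Proposition 4.** The vector $z(t)$ is a fixed linear function of $(v,w)|_{[t-\ell,t+\ell]}$. Moreover, there are constant vectors $\theta_0,\theta_1$ such that

$$a_i(t)=\varphi_i(t)+\theta_i^\top z(t),\qquad t\ge\ell.\tag{5}$$

*Proof.* By superposition in the open system, $\xi(t)$ is the sum of two windows. The first is the attack-free response to the actual $x(t-\ell)$, $u$ and $\Phi$, and it lies in $\mathcal B$. The second is the response to $(v,w)$ alone. This proves the first claim.

By visibility and linearity, two trajectories of the open system with attacks on $(\Delta,\Gamma)$ and the same window have the same $\varphi_i(t)$. So there is a row vector $\beta_i$ with $\beta_i\xi(t)=\varphi_i(t)$ on all these trajectories. The difference $\alpha_i-\beta_i$ vanishes on $\ker\Pi$, and therefore equals $\theta_i^\top\Pi$ for some $\theta_i$. ∎

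The vectors $\theta_i$ depend on the unknown support. By (4) and (5), they satisfy

$$(a_0-\theta_0^\top z)(a_1-\theta_1^\top z)=0$$

at every time, whatever the mode. Define

$$f=(a_1z,\ a_0z,\ -zz^\top),\qquad g_0=(z,0,0),\qquad g_1=(0,z,0),$$

$$\vartheta^*=\Big(\theta_0,\ \theta_1,\ \tfrac12(\theta_0\theta_1^\top+\theta_1\theta_0^\top)\Big),$$

where the third components are symmetric matrices. Then

$$\langle f(t),\vartheta^*\rangle=a_0(t)a_1(t),\qquad a_i(t)-\langle g_i(t),\vartheta^*\rangle=\varphi_i(t).\tag{6}$$

Equations (4) and (5) also give

$$f(t)=f^\circ(z(t))+\psi(t)\,g_i(t)\qquad\text{for } i=q_k(t),\tag{7}$$

where $f^\circ(z)=\big((\theta_1^\top z)z,\ (\theta_0^\top z)z,\ -zz^\top\big)$.

Let $\mathcal F_t=\operatorname{span}\{f(s):\ell\le s\le t\}$, with $\mathcal F_t=\{0\}$ for $t<\ell$.

**Estimator A.** At time $t+\ell$, take any solution $\hat\vartheta$ of the linear equations

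$$\langle f(s),\hat\vartheta\rangle=a_0(s)a_1(s),\qquad \ell\le s\le t.$$

No relation is imposed between the three components of $\hat\vartheta$. Announce the smallest $i\in\{0,1\}$ such that

$$g_i(t)\in\mathcal F_t\quad\text{and}\quad a_i(t)=\langle g_i(t),\hat\vartheta\rangle.$$

If there is no such $i$, abstain.

**Proposition 5.** For any input and any attack on $(\Delta,\Gamma)$, an announcement for time $t$ can be wrong only if $\psi(t)=0$. If $g_{q_k(t)}(t)\in\mathcal F_t$, the estimator does not abstain.

*Proof.* By (6), $\vartheta^*$ solves the equations, so $\hat\vartheta-\vartheta^*$ is orthogonal to $\mathcal F_t$. Consequently,

$$g_i(t)\in\mathcal F_t\quad\Longrightarrow\quad a_i(t)-\langle g_i(t),\hat\vartheta\rangle=\varphi_i(t).$$

By (4), the last quantity is $0$ for the true position and $\psi(t)$ for the other one. ∎

The attacker can keep $\vartheta^*$ undetermined forever, for instance by using only some of its degrees of freedom. We show next that it can rarely hide the one number $\langle g_{q_k(t)}(t),\vartheta^*\rangle$ needed at time $t$. From now on, write $t'=t-\ell-1$.

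**Proposition 6.** Let switch $k$ be private with margin $\gamma$. Fix $x_0$, a local strategy, a time $t\ge\ell$ and the modes on $[0,t+\ell]$. There is a unit vector $e\in\mathbb R^{m(t+\ell+1)}$ such that, for every $u$ and $\lambda\in\mathbb R$, replacing $u|_{[0,t+\ell]}$ by $u|_{[0,t+\ell]}+\lambda e$ has the following effects:

1. $z(s)$ is unchanged for $\ell\le s\le t$;
2. $\psi(s)$ and $f(s)$ are unchanged for $\ell\le s\le t'$;
3. $\psi(t)$ changes by $c\lambda$, where $c$ is a constant with $|c|\ge\gamma$.

*Proof.* Take the trajectory of Definition 3 for the modes on $[t-\ell,t+\ell]$. Shift it to this interval and extend it by zero to earlier times. Call its input $e$ and its state $\tilde x$.

We claim that the new state is $x+\lambda\tilde x$ and that $(v,w)$ is unchanged on $[0,t+\ell]$. The claim on the state holds at time $0$. Suppose it holds up to time $s$. Since $e_\Delta=0$ and $(C_q\tilde x)_\Gamma=0$, the attacker has read the same values as before. It therefore chooses the same $v(s)$ and $w(s)$. Linearity of (1) gives the claim at time $s+1$.

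Item 3 follows at once, and item 1 follows from Proposition 4. For $s\le t'$ we have $e(s)=0$ and $\tilde x(s)=0$, so $\psi(s)$ and $\varphi_i(s)$ are unchanged. Item 2 then follows from (5) and item 1. ∎

**Proposition 7.** Let switch $k$ be private, and fix $x_0$ and a local strategy. For almost every input, the following hold simultaneously for all switching signals and all $t\ge\ell$:

$$\psi(t)\ne0,\qquad\qquad f(t)\in\mathcal F_{t'}\ \Longrightarrow\ g_{q_k(t)}(t)\in\mathcal F_{t'}.$$

*Proof.* Fix $t$ and the modes on $[0,t+\ell]$, and put $i=q_k(t)$. Consider a line of inputs parallel to $e$. By Proposition 6, the subspace $\mathcal F_{t'}$ and the vectors $f^\circ(z(t))$ and $g_i(t)$ are constant on this line, while $\psi(t)$ takes each real value once.

Thus $\psi(t)=0$ at just one point of the line. If $g_i(t)\notin\mathcal F_{t'}$, then (7) shows that $f(t)\in\mathcal F_{t'}$ at no more than one point.

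The set of violating inputs is Borel and meets every line parallel to $e$ in at most two points. It is null by Fubini's theorem. Finally, there are only countably many choices of $t$ and of the finite mode sequence. ∎

**Theorem 8.** Let switch $k$ be visible for $(\Delta,\Gamma)$, and put $d=(2\ell+1)(\rho+\sigma)$. Estimator A depends only on the model and on $\ell$, and has the following properties.

(a) After polynomial preprocessing, it uses $O(\ell^4p^4+\ell^2mp)$ operations per step.

(b) For every attack on $(\Delta,\Gamma)$, local or not, each announcement with $\psi(t)\neq0$ is correct.

(c) Suppose that the switch is also private. Fix any $x_0$ and any local strategy. Then, for almost every input and for all switching signals, every announcement is correct, and the number of abstentions over all $t\ge\ell$ is at most

$$(\ell+1)\,\frac{d(d+5)}2 .$$

*Proof.* Computing $z(t)$ and $a_i(t)$ costs $O(\ell^2p(m+p))$. The linear system has $O(\ell^2p^2)$ unknowns. Keep its independent equations in echelon form. Inserting an equation, finding a solution and testing membership in $\mathcal F_t$ each cost $O(\ell^4p^4)$. This proves (a).

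Part (b) is Proposition 5. Together with Proposition 7 it gives the correctness claim in (c).

If the estimator abstains at $t$, then $g_{q_k(t)}(t)\notin\mathcal F_t\supseteq\mathcal F_{t'}$. By Proposition 7, $f(t)\notin\mathcal F_{t'}$. Hence $\dim\mathcal F_s>\dim\mathcal F_{s-1}$ for some $s\in[t-\ell,t]$. Each such $s$ accounts for at most $\ell+1$ abstentions.

By Proposition 4, all the vectors $z(s)$ lie in one subspace of dimension at most $d$. Therefore $\dim\mathcal F_s\le 2d+d(d+1)/2=d(d+5)/2$ for all $s$, and the bound follows. ∎

**Corollary 9.** Let $H=0$, $J=0$, $\ell=n\ge p$ and

$$\rho+\sigma<\min\{m,\ p-K\}.\tag{8}$$

For generic $(A,B,C,F,G)$, every switch is visible and private for every $(\Delta,\Gamma)$ of sizes $(\rho,\sigma)$. Under the hypotheses of Theorem 8(c), $K$ copies of Estimator A thus recover the whole mode at all but $O(Kn^3(\rho+\sigma)^2)$ times $t\ge n$.

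*Proof.* There are finitely many triples $(k,\Delta,\Gamma)$, so it suffices to treat one.

*Visibility.* Let $c=K+\rho$, $D=[F,\ B^\Delta]$ and $C'=C_{\overline\Gamma}$. By (8), $C'$ has at least $c+1$ rows, and $n\ge c+1$. Let $C''$ consist of its first $c$ rows. We require that $C''D$ be invertible and that $(\tilde A,C')$ be observable, where

$$\tilde A=\big(I-D(C''D)^{-1}C''\big)A.$$

These conditions are Zariski open. They hold for

$$D=[I_c,\ 0]^\top,\qquad C''=[I_c,\ 0],\qquad A=\operatorname{diag}(0,A'),$$

when row $c+1$ of $C'$ is $[0,\ c']$ and $(A',c')$ is observable. They are therefore generic.

Now let $u=0$ and $y=0$ on $[0,2n]$. For $s<2n$, the equation $C''x(s+1)=0$ gives

$$\begin{bmatrix}\Phi(s)\\ v(s)_\Delta\end{bmatrix}=-(C''D)^{-1}C''Ax(s),\qquad x(s+1)=\tilde Ax(s).$$

Since $C'x(s)=0$ throughout, observability yields $x(0)=0$. Hence $\Phi(n)=\Psi(n)=0$.

*Privacy.* Let $G_k$ be row $k$ of $G$. Both $m-\rho$ and $n$ are at least $\sigma+1$, so

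$$\begin{bmatrix}C_\Gamma\\ G_k\end{bmatrix}B^{\overline\Delta}$$

generically has full row rank. Use only inputs supported on $\overline\Delta$, and apply zero input before time $\ell-1$. Choose $u(\ell-1)$ so that $C_\Gamma x(\ell)=0$ and $G_kx(\ell)=1$. For $s\ge\ell$, choose $u(s)$ so that $C_\Gamma(A_{q(s)}x(s)+Bu(s))=0$. Normalizing this input gives Definition 3. ∎

**Remark 10.** The exceptional set in Theorem 8(c) is the same for all switching signals. The switching may therefore depend on the state, as for a diode, or be chosen by the attacker. When $\psi(t)=0$, both positions produce the same trajectory. So (b) says that a loss of privacy can silence the estimator, but cannot make it misreport a position that has any effect.

## 4. Systems with bounded noise

We now add bounded process and measurement noise to the two equations of (1). A local attacker reads the noisy outputs of its own sensors, and it may know the noise sequences in advance.

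Apply superposition as in Proposition 4, with the response to the noise as a third term. Then $z(t)$ is a linear function of the attack and the noise in the window, and (5) becomes

$$a_i(t)=\varphi_i(t)+\theta_i^\top z(t)+\varepsilon_i(t).\tag{9}$$

Here $\varepsilon_i(t)$ is the value of $\beta_i\xi(t)-\varphi_i(t)$ on the response to the noise alone. It is bounded by a constant times the noise bound, and this constant does not depend on the attack signals.

For fixed noise sequences, Proposition 6 holds with the same proof. Equation (7) also holds, with $f^\circ$ now depending on $z(t)$, $\varepsilon_0(t)$ and $\varepsilon_1(t)$.

**Assumption 11.** Positive constants $\varepsilon$ and $\Theta$ are known such that $|\varepsilon_i(t)|\le\varepsilon$ for all $i,t$, and $\|\vartheta^*\|\le\Theta$.

Choose operating bounds $M,Z>0$. Let $\tau$ be the first time $t\ge\ell$ at which $|\psi(t)|>M$ or $\|f(t)\|>Z$, with $\tau=\infty$ if there is none. Let $\nu>0$ be the probing amplitude and $\gamma>0$ the assumed privacy margin. Let $r=O(\ell^2p^2)$ be a positive upper bound on the number of unknowns in $\vartheta^*$. Set

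$$\mu=\varepsilon(M+\varepsilon),\qquad \kappa=2r\log_2\!\Big(4+\frac{Z^2\Theta^2}{\mu^2}\Big),\qquad \delta=2\varepsilon+\frac{4\mu\sqrt{\kappa+1}}{\nu\gamma}.$$

**Estimator B.** Maintain a set $S_t$ of stored times, empty for $t<\ell$, together with

$$V_t=\frac{\mu^2}{\Theta^2}I+\sum_{s\in S_t}f(s)f(s)^\top,\qquad \hat\vartheta_t=V_t^{-1}\sum_{s\in S_t}a_0(s)a_1(s)f(s).$$

Store $t$ if and only if $\|f(t)\|_{V_{t-1}^{-1}}>1$. Announce the smallest $i$ such that

$$|a_i(t)-\langle g_i(t),\hat\vartheta_t\rangle|+\varepsilon+\mu\sqrt{\kappa+1}\,\|g_i(t)\|_{V_t^{-1}}\le\delta.\tag{10}$$

If there is no such $i$, abstain.

With rank-one updates of $V_t^{-1}$, the cost per step has the same order as for Estimator A.

**Theorem 12.** Let switch $k$ be visible, and let Assumption 11 hold.

(a) For every input and every attack on $(\Delta,\Gamma)$, an announcement for a time $t<\tau$ can be wrong only if $|\psi(t)|\le\delta$.

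(b) Suppose also that the switch is private with margin $\gamma$ and that the attack is local. Let $x_0$, the noise and the switching signal be fixed in advance. Let $u$ be a fixed sequence plus independent $N(0,\nu^2I)$ vectors. Then the expected number of abstentions before $\tau$ is at most $2(\ell+1)(\kappa+1)$. Moreover, for every $t\ge\ell$,

$$\Pr\{t<\tau\text{ and the announcement for }t\text{ is wrong}\}\le\frac{\delta}{\nu\gamma}.$$

*Proof.* We first bound $|S_t|$ for $t<\tau$, by the determinant argument used in online regression (e.g., Abbasi-Yadkori et al., 2011). Each stored time at least doubles $\det V_t$. Put $b=|S_t|/r$ and $c=Z^2\Theta^2/\mu^2$. Bounding the determinant by the trace gives

$$2^{b}\le1+cb.$$

If $b>4$, then $1+cb\le(1+c)2^{b/2}$, so $b\le2\log_2(1+c)$. In either case $|S_t|\le\kappa$.

For $s<\tau$, equations (4) and (9) give

$$|a_0a_1-\langle f,\vartheta^*\rangle|=|(\varphi_0+\varepsilon_0)(\varphi_1+\varepsilon_1)|\le\mu .$$

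The vector $\hat\vartheta_t$ minimizes the nonnegative quadratic

$$\mathcal L(\vartheta)=\frac{\mu^2}{\Theta^2}\|\vartheta\|^2+\sum_{s\in S_t}\big(a_0(s)a_1(s)-\langle f(s),\vartheta\rangle\big)^2.$$

Therefore, for $t<\tau$,

$$\|\hat\vartheta_t-\vartheta^*\|_{V_t}^2=\mathcal L(\vartheta^*)-\mathcal L(\hat\vartheta_t)\le(\kappa+1)\mu^2.$$

By (9) and the Cauchy–Schwarz inequality,

$$|a_i(t)-\langle g_i(t),\hat\vartheta_t\rangle-\varphi_i(t)|\le\varepsilon+\mu\sqrt{\kappa+1}\,\|g_i(t)\|_{V_t^{-1}}.\tag{11}$$

Thus (10) implies $|\varphi_i(t)|\le\delta$, and (a) follows from (4).

For (b), fix $t$ and condition on the component of $u|_{[0,t+\ell]}$ orthogonal to the vector $e$ of Proposition 6. Then $\psi(t)$ is Gaussian with standard deviation at least $\nu\gamma$. Its conditional density is at most $1/(\sqrt{2\pi}\,\nu\gamma)$. Together with (a), this gives the bound on the error probability.

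Let $i=q_k(t)$, and define the events

$$\mathcal E_t=\Big\{\tau>t',\ \|g_i(t)\|_{V_{t'}^{-1}}>\frac2{\nu\gamma}\Big\},\qquad \mathcal E_t'=\big\{\tau>t',\ \|f(t)\|_{V_{t'}^{-1}}>1\big\}.$$

For $t<\tau$, inequality (11) and $\varphi_i(t)=0$ bound the left side of (10) by

$$2\varepsilon+2\mu\sqrt{\kappa+1}\,\|g_i(t)\|_{V_t^{-1}}.$$

Since $V_{t'}\preceq V_t$, an abstention at $t<\tau$ implies $\mathcal E_t$.

By Proposition 6, the conditioning fixes $V_{t'}$, $g_i(t)$, $f^\circ$ and the event $\mathcal E_t$. On this event, the values of $\psi$ with $\|f^\circ+\psi g_i(t)\|_{V_{t'}^{-1}}\le1$ lie in an interval of length less than $\nu\gamma$. That interval has conditional probability less than $1/2$. Hence $\Pr(\mathcal E_t)\le2\Pr(\mathcal E_t')$.

On $\mathcal E_t'$, some time in $[t-\ell,t]$ is stored. Indeed, if none of these is stored before $t$, then $V_{t-1}=V_{t'}$ and $t$ itself is stored. So $\mathcal E_t'$ occurs for at most $(\ell+1)\kappa$ times $t<\tau$. Because it requires $\tau>t'$, it occurs for at most $\ell+1$ times $t\ge\tau$. Summing over $t$ completes the proof. ∎

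With the other parameters fixed, $\delta=O(\varepsilon\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$. Large sensor attacks affect the bounds only through $\log Z$. Actuator attacks also enter through $M$, since they move the physical signal $\psi$.

## 5. Systems with a dwell time

We return to noise-free data and drop the structure (2). As in Fiore et al. (2017), the modes are arbitrary triples $(A_j,B_j,C_j)$, $j=1,\dots,N$, and one mode $i$ is active during the whole observation.

Let $P_j(\zeta)=C_j(\zeta I-A_j)^{-1}B_j$. The attacker acts on the output through $L$ and observes the input through $R$, where

$$L=\big[(P_i)^\Delta,\ (I_p)^\Gamma\big],\qquad R=\begin{bmatrix}(I_m)_\Delta\\ (P_i)_\Gamma\end{bmatrix}.$$

Put $h=7n+1$. For a proper rational matrix $X$, let $\mathcal T(X)$ be its zero-state input-output matrix over $h$ steps. If $X$ has normal rank $\varrho$ and a realization of order $n_X$, then

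$$h\varrho-n_X\le\operatorname{rank}\mathcal T(X)\le h\varrho.\tag{12}$$

Indeed, biproper transformations reduce $X$ to its Smith–McMillan form at infinity, with nonzero entries $\zeta^{-n_1},\dots,\zeta^{-n_\varrho}$ and $\sum_l n_l\le n_X$ (Kailath, 1980). The rank in (12) is then $\sum_l\max\{h-n_l,0\}$.

Let $O_j$ be the $h$-step observability matrix of mode $j$, and let

$$\mathcal B_j=\{(u,\ O_jx+\mathcal T(P_j)u):\ u\in\mathbb R^{mh},\ x\in\mathbb R^n\}.$$

Collect $(m+p)h+1$ consecutive disjoint blocks of $h$ samples of $(u,y)$, and let $\mathcal D$ be their span. This takes a dwell time of order $n^2(m+p)$.

**Theorem 13.** Suppose that, over the field $\mathbb R(\zeta)$,

$$\dim\big((P_i-P_j)\ker R\big)>\dim\big(\operatorname{Im}(P_i-P_j)\cap\operatorname{Im}L\big)\quad\text{for all }j\ne i.\tag{13}$$

Fix any $x_0$ and any local strategy. For almost every input, $i$ is the unique maximizer of $j\mapsto\dim(\mathcal D\cap\mathcal B_j)$. The mode is thus found with $O(N)$ rank computations of polynomial size.

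*Proof.* Let

$$\mathcal S=\{(e,\mathcal T(P_i)e):\ \mathcal T(R)e=0\}\subseteq\mathcal B_i.$$

We first show that $\mathcal S\subseteq\mathcal D$ for almost every input. Fix a block and a vector $s=(e,\mathcal T(P_i)e)$ from a basis of $\mathcal S$. Add $\lambda e$ to the input on that block. By the induction in Proposition 6, the attack is unchanged up to the end of the block. The earlier blocks are unchanged, and this block changes by $\lambda s$.

Consider the inputs for which the block lies in the span of the earlier blocks while $s$ does not. They meet each such line at most once, so they form a null set. There are more blocks than dimensions, so some block does lie in the span of the earlier ones. Outside a finite union of null sets, this gives $\mathcal S\subseteq\mathcal D$.

Fix $j\neq i$. Put $E=P_i-P_j$ and $\mathcal I=\mathcal D\cap\mathcal B_i\cap\mathcal B_j$, and let $a>b$ be the two sides of (13). The matrices $[E^\top,\ R^\top]^\top$ and $[E,\ L]$ have realizations of order $2n$.

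An element of $\mathcal S$ lies in $\mathcal B_j$ exactly when $\mathcal T(E)e\in\operatorname{Im}O_j$. By (12),

$$
\begin{aligned}
\dim(\mathcal D\cap\mathcal B_i)-\dim\mathcal I&\ge\dim\mathcal S-\dim(\mathcal S\cap\mathcal B_j)\\
&\ge\operatorname{rank}\mathcal T\!\left(\begin{bmatrix}E\\R\end{bmatrix}\right)-\operatorname{rank}\mathcal T(R)-n\ \ge\ ha-3n .
\end{aligned}
$$

Next, apply the map $(u,y)\mapsto y-\mathcal T(P_i)u$ to $\mathcal D\cap\mathcal B_j$. Its kernel lies in $\mathcal I$. Its image lies in $\operatorname{Im}O_j+\operatorname{Im}\mathcal T(E)$, by the definition of $\mathcal B_j$. The image also lies in $\operatorname{Im}O_i+\operatorname{Im}\mathcal T(L)$, because every data block is mapped into this subspace. Hence

$$
\begin{aligned}
\dim(\mathcal D\cap\mathcal B_j)-\dim\mathcal I
&\le2n+\operatorname{rank}\mathcal T(E)+\operatorname{rank}\mathcal T(L)-\operatorname{rank}\mathcal T([E,\ L])\\
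&\le hb+4n.
\end{aligned}
$$

Since $h(a-b)>7n$, the result follows. ∎

If two modes differ by one switch, their transfer matrices differ by a column times a row. Condition (13) then says that the column is outside $\operatorname{Im}L$ and the row is outside the row space of $R$. In words, the attacker can neither forge the effect of the switch nor observe its cause.

## 6. Limits of resilience and efficiency

We first compare (8) with what any estimator can achieve.

**Proposition 14.** Let $H=0$, $J=0$, $n\ge p$, $x_0=0$, and let the plant be generic. Suppose that either

1. $\rho+\sigma\ge p$, or
2. $\rho+\sigma\ge m$ and $\min\{2\rho,m\}+2\sigma\ge p$.

Take any two constant modes, any open-loop random input and any horizon $T$. There are local strategies for the two modes, possibly randomized, under which the laws of $(u,y)|_{[0,T]}$ are arbitrarily close in total variation. Hence no estimator has the guarantee of Theorem 8(c), with any finite bound on abstentions that is uniform over attacks.

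*Proof.* Generically, all square submatrices of $CB$ are invertible.

In case 1, the attacker makes the sensors in $\Gamma$ report zero. The matrix $C_{\overline\Gamma}B^\Delta$ has full row rank. In either mode, the block triangular map from $v_\Delta|_{[0,T-1]}$ to $y_{\overline\Gamma}|_{[1,T]}$ is therefore onto. The attacker draws $v$ in advance so that its contribution to these outputs has law $N(0,\lambda^2I)$.

Given $u$, the two laws of these outputs are Gaussian with covariance $\lambda^2I$, and their means do not depend on $\lambda$. Their distance tends to zero as $\lambda\to\infty$. Dominated convergence gives the claim.

In case 2, $C_\Gamma B^{\overline\Delta}$ has full column rank for every support. By induction, at time $t$ a local attacker can recover $u|_{[0,t-1]}$.

Label the two modes and their signals by $0$ and $1$. Choose the supports so that $\Delta^*=\Delta_0\cup\Delta_1$ and $\Gamma_0\cup\Gamma_1$ are as large as possible. Let $\Gamma^*$ be the set of remaining sensors. Then $|\Gamma^*|\le|\Delta^*|$, so $C_{\Gamma^*}B^{\Delta^*}$ is onto. We can thus choose $v^0(t)$ on $\Delta_0$ and $v^1(t)$ on $\Delta_1$ recursively so that

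$$C_{\Gamma^*}\big(A_{q^0}x^0(t)-A_{q^1}x^1(t)+B[v^0(t)-v^1(t)]\big)=0.$$

Then $C(x^0(t)-x^1(t))$ is supported on $\Gamma_0\cup\Gamma_1$ for all $t$. Write it as $w^1(t)-w^0(t)$, with $w^i(t)$ supported on $\Gamma_i$. These signals can all be taken to be linear functions of $u|_{[0,t-1]}$, so both strategies are local. The two outputs coincide.

Finally, take two modes that differ in switch $k$, and a white Gaussian input. An estimator with no errors and boundedly many abstentions would make the two laws mutually singular at a fixed horizon. This contradicts either case. ∎

If $2\rho\le m$ and $m\ge p/2$, then $\rho+\sigma\ge\min\{m,p\}$ implies one of the two cases. In this range, (8) is exact when $m\le p-K$, and it loses at most $K$ channels otherwise. For $m\ge p$, the restriction on $\rho$ is unnecessary.

Privacy is also what makes the computation easy. Let $W_0$ and $W_1$ be the incidence matrices of two families of triples on a set of $3\rho$ elements. Put $W=\operatorname{diag}(W_0,W_1)$, and let $\mathbf 1$ denote a vector of ones. Consider the plant

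$$
\begin{aligned}
x'(t+1)&=W[u'(t)+v(t)]+q\,\mathbf 1\,x''(t),\\
x''(t+1)&=u''(t),\qquad\qquad y(t)=x'(t),
\end{aligned}\tag{14}
$$

with scalar $x''$ and constant $q\in\{0,1\}$. The attacker corrupts at most $\rho$ components of $u'$ and nothing else.

Here $\psi=x''$, and the switch is private with $\ell=1$, by the choice $u''(0)=1$. It is also visible. Indeed, $u=0$ and $y=0$ give $\psi(1)=0$ and $Wv(1)+\mathbf 1\Phi(1)=0$. The vector $Wv(1)$ has at most $3\rho$ nonzero entries out of $6\rho$, so $\Phi(1)=0$. Theorem 8 therefore applies to every plant (14).

Call such a plant *distinguishable* if $\mathbf 1$ is not a combination of at most $2\rho$ columns of $W$. In that case $u''(t)\ne0$ forces different values of $y(t+2)$ in the two modes, whatever the attacks. The mode is then determined by the data even against an attacker that knows everything.

**Proposition 15.** Let the attacker also read $u''$, without altering it. Suppose that a randomized polynomial-time algorithm, free to choose the inputs, finds $q$ with probability at least $2/3$ for every distinguishable plant (14) and every such attacker. Then Exact Cover by 3-Sets has a randomized polynomial-time algorithm in the same model of computation. For Turing machines, this implies $\mathrm{NP}=\mathrm{RP}$.

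*Proof.* A solution of $W_ic=\mathbf 1$ has at least $\rho$ nonzero entries. A solution with exactly $\rho$ exists if and only if family $i$ contains an exact cover. So the plant is distinguishable unless both families contain one.

Run the algorithm on the simulated output

$$y(0)=0,\qquad y(t+1)=Wu'(t)+\begin{bmatrix}\mathbf 1\\0\end{bmatrix}u''(t-1),$$

where $u''(-1)=0$. If $c_0$ is the indicator of an exact cover in family $0$, this is the zero-state output of mode $0$ under $v(t)=(c_0,0)\,u''(t-1)$. If $c_1$ is the indicator of one in family $1$, it is the zero-state output of mode $1$ under $v(t)=(0,-c_1)\,u''(t-1)$.

Thus, when exactly one family contains an exact cover, the algorithm tells which. Repetition makes the error probability exponentially small. On other instances we stop the algorithm at its time bound and accept any answer.

We conclude by self-reduction, as in Even et al. (1984). Given a family, choose an element that lies in at least two triples, and split these triples into two nonempty groups. Deleting one group or the other gives two smaller families. The original family has an exact cover if and only if at least one of them does. Keep the family selected by the algorithm.

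With high probability, this preserves the existence of a cover at every step. When no element lies in two triples, check directly whether all elements are covered. The procedure never accepts a negative instance, and the problem is NP-complete (Garey and Johnson, 1979). ∎

## 7. Illustrative example

Consider a chain of $n\ge4$ cells that one switch can close into a ring:

$$x_l(t+1)=x_{l+1}(t)+u_l(t)\quad(l<n),\qquad x_n(t+1)=q(t)x_1(t)+u_n(t).$$

There are $p=n$ sensors, with $y_j=\sum_{l=1}^n j^{\,l-1}x_l+w_j$. The actuators are secure, and any $\sigma=n-2$ sensors may be corrupted. We take $\ell=n-2$.

The rows of $C_\Gamma$ and the row $G=(1,0,\dots,0)$ are Vandermonde rows with distinct nodes. They are independent and $B=I$. The switch is therefore private, by the construction in Corollary 9.

For visibility, set $u=0$ in the open system. There is then a scalar sequence $s$ with

$$x_l(t)=s(t+l-1),\qquad \psi(t)=s(t),\qquad \Phi(t)=s(t+n).$$

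An uncorrupted sensor $j$ applies to $s$ the shift polynomial $\sum_{l=0}^{n-1}(j\zeta)^l$, whose roots have modulus $1/j$. The polynomials of any two sensors are coprime, so their Sylvester matrix is invertible. Zero outputs on $[\ell,\ell+n-2]$ thus force $s=0$ on $[\ell,\ell+2n-3]$. In particular, $\psi(\ell)=\Phi(\ell)=0$.

For $n=100$, Estimator A tracks an arbitrary switching signal, in the sense of Theorem 8(c), while a local attacker controls 98 sensors. Against unrestricted attacks, the condition $2\sigma<p$ allows at most 49.

The continuous initial state remains ambiguous here. A free response can be split between two sets of $n-2$ sensors, and the resulting attacks depend only on the modes, so they are local. The mode is thus recovered in a regime where no estimator can guarantee recovery of $x_0$.

## 8. Conclusions

Against a local attacker, a visible and private switch can be tracked in polynomial time, without a dwell time and without finding the corrupted devices. The method tolerates bounded noise within prescribed signal bounds, and for generic plants its resilience is optimal in the range identified in Section 6.

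Three questions remain open. The first is to find a necessary and sufficient condition for efficient tracking of a given plant, since visibility and privacy are only shown to be sufficient. The second is whether an efficient estimator can avoid the loss of $K$ sensors in (8). The third is to treat attack supports that change over time.
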